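# Limits of Depersonalized Federated Learning: Optimal Rates on Quadratics for Time-Invariant Clients with Private Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depersonalized federated learning (FedDeper) corrects client drift with one privately stored model, while the server only averages one vector per round. We study how fast any method of this form can be. We consider strongly convex quadratics, full participation and exact gradients, with every client running the same smooth, time-invariant, coordinate-free rule. Let $\kappa$ be the condition number, and let $\Delta$ be the Hessian dissimilarity divided by the strong convexity constant. With one private vector, the optimal time constant of convergence to the minimizer is $\Theta(\kappa^{1/3}+\min\{\Delta^{2/3},\kappa^{1/2}\})$. With any fixed number $s\ge4$ of private vectors, it is $\Theta(\kappa^{1/(2s+1)}+\Delta^{1/2})$. Tolerating a relative drift $\varepsilon\le1/4$ in the limit point replaces $\kappa$ by $\min\{\kappa,1+\Delta/\varepsilon\}$. In a parameter range containing that of its convergence theorem, FedDeper gains at most a constant factor over stateless clients in this setting. For $s=2,3$, our bounds match only for part of the range of $\Delta$.

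**Index Terms:** federated learning, depersonalization, client memory, Hessian similarity, lower bounds

## I. Introduction

In federated learning (FL), clients train locally and a server averages their models [2]. When local objectives differ, local training moves the limit point away from the global minimizer. FedProx [3] reduces this drift with a proximal term. SCAFFOLD [4] removes it by communicating a second vector. Zhou, Li, Tang and Wang [1] proposed FedDeper, in which each client retains a personalized model and uses it to correct its upload. They prove a non-convex rate of the same leading order as FedAvg, and report experiments competitive with SCAFFOLD at half the traffic.

The limits of stateless local updates are well studied. Charles and Konečný [5] identified a trade-off between conditioning and accuracy. Wang [6] found its exact frontier for spectral filters, leaving out persistent state and Hessian similarity. Among methods with one private vector and one averaged vector, the best guarantee we know is the $\sqrt\kappa$ rate of FedSplit [7].

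Methods that exchange both gradients and models can exploit similarity [8], [11]. With acceleration, their round count is proportional to $\sqrt{1+\Delta}$ [9], which matches the lower bound of [10]. For a single machine, Arjevani, Shalev-Shwartz and Shamir [12] obtained $\kappa^{1/p}$ bounds for stationary $p$-step methods. Their bound restricts how the Hessian may be inverted, whereas we allow unlimited local computation.

*These results do not say how much a private model can substitute for a second communicated vector.* We address this question for the architecture of [1], on quadratics and under Assumptions 1–3 below. The contributions are as follows.

- We determine the optimal rate with one private vector, up to absolute constants, jointly in conditioning, dissimilarity and drift. It contains a term $\Delta^{2/3}$, which exceeds the known $\Delta^{1/2}$ barrier.
- We determine the optimal rate for each fixed $s\ge4$. Four private vectors restore the exponent $1/2$, but no fixed number removes the polynomial dependence on $\kappa$ for exact methods.
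- We show that FedDeper, in the parameter range of Theorem 3, obeys the stateless lower bound. A modification of its penalty improves on $\sqrt\kappa$ whenever $\Delta=o(\kappa^{3/4})$.

We borrow several tools. Evaluating a characteristic polynomial at $1$ follows [12]. The slit-plane argument is the gain-margin method of [13], applied to optimization in [14]. One matrix estimate is an elementary double operator integral [15].

Section II describes the setting, and Section III presents the one-vector method. Section IV states the results, Section V compares rates, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries and Backgrounds

Fix a dimension $d\ge2$. There are $n\ge2$ clients, and the objective is $f=\frac1n\sum_if_i$, where

$$f_i(x)=\tfrac12x^\top H_ix-b_i^\top x,\qquad \mu I\preceq H_i\preceq\beta I,\qquad \|H_i-H_j\|\le\delta .\tag{1}$$

Here $\mu>0$ and $0<\delta\le\beta-\mu$. We write $\kappa=\beta/\mu$, $\Delta=\delta/\mu$ and $\bar H=\frac1n\sum_iH_i$.

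Client $i$ keeps $s$ private vectors $v_i\in(\mathbb R^d)^s$ between rounds. In round $k$ it receives $x^k$, applies a *rule* $\Phi$, and uploads one vector:

$$(v_i^{k+1},y_i^k)=\Phi(H_i,b_i;v_i^k,x^k),\qquad x^{k+1}=\frac1n\sum_iy_i^k.\tag{2}$$

FedAvg and FedProx have $s=0$. FedDeper has $s=1$. Starting from $y=x$, it repeats the following simultaneous update $\tau$ times:

$$y\leftarrow y-\eta\nabla f_i(y)-\rho(v+y-2x),\qquad v\leftarrow v-\eta\nabla f_i(v).\tag{3}$$

It then uploads $y$ and stores $(1-\lambda)v+\lambda y$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $s$.

## III. Federated Learning with a Shifted Penalty

### A. Shifting the Depersonalization Penalty

FedDeper adds a multiple of $\|y+v-2x\|^2$ to the local loss. We put the previous upload in the place of $v$ and shift the center by a heavy-ball term [17]:

$$p_i^k=\arg\min_p\ f_i(p)+\frac\Lambda2\Big\|p+y_i^{k-1}-2x^k-\frac\nu\Lambda(x^k-x^{k-1})\Big\|^2 .$$

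The client uploads $y_i^k=y_i^{k-1}+p_i^k-x^k$. For $\nu=0$ this is Douglas–Rachford splitting.

### B. Procedure with One Private Vector

This update appears to need both $y_i^{k-1}$ and $x^{k-1}$. Since $\nabla f_i$ is affine, it suffices to store $\nabla f_i(y_i^{k-1})-\nu x^{k-1}$.

> **Algorithm 1.** Set $K=\max\{\kappa^{1/3},2\Delta^{2/3}\}$, $\Lambda=\mu K^2$ and $\nu=\mu K(K-1)$. In each round:
> 1. Client $i$ solves $\nabla f_i(y_i)+\Lambda y_i=(\Lambda+\nu)x-\nabla f_i(x)+v_i$.
> 2. It stores $v_i\leftarrow\nabla f_i(y_i)-\nu x$ and uploads $y_i$.
> 3. The server sets $x\leftarrow\frac1n\sum_iy_i$.

### C. Trading Exactness for Speed

If some drift is acceptable, each client first replaces its loss by a Moreau envelope, a device familiar from [16]. It keeps its own minimizer and replaces $H_i$ by

$$\tilde H_i=H_i(I+\varepsilon H_i/\delta)^{-1}.\tag{4}$$

## IV. Convergence Analysis

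**Assumption 1** (Instances). The losses satisfy (1), gradients are exact, and all clients participate in every round.

**Assumption 2** (Time invariance). The rule $\Phi$ is the same for all clients and rounds. It may depend on $\mu,\beta,\delta,\varepsilon,d$. For each $H$, it is continuously differentiable in $(b,v,x)$.

**Assumption 3** (Coordinate-free rule). For every orthogonal $U$, acting on each vector separately,
$$\Phi(UHU^\top,Ub;Uv,Ux)=U\,\Phi(H,b;v,x).$$

**Definition 1.** Let $T>1$ and $r=(T-1)/(T+1)$. A rule has *time constant* $T$ and *drift* $\varepsilon$ if every instance has a state $\hat Z=(\hat x,\hat v_1,\dots,\hat v_n)$ and a constant $C$ such that, for every initial state $Z^0$ and every $k$,

$$\|Z^k-\hat Z\|\le Cr^k\|Z^0-\hat Z\|,\qquad \|\nabla f(\hat x)\|^2\le\frac{\varepsilon^2}n\sum_i\|\nabla f_i(\hat x)\|^2.\tag{5}$$

Let $T_s^*$ be the infimum of $T$ over rules with $s$ private vectors and drift $\varepsilon$.

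Thus $T$ measures the asymptotic number of rounds per constant-factor error reduction, and $\varepsilon=0$ means exact convergence. Throughout, $0\le\varepsilon\le1/4$ and

$$\kappa_\varepsilon=\min\{\kappa,\,1+\Delta/\varepsilon\},\qquad \kappa_0=\kappa .$$

We put $\Gamma=1$ if $\varepsilon=0$, and $\Gamma=2^{10}$ otherwise.

**Theorem 1** (Lower bounds). *Under Assumptions 1–3,*
$$T_s^*\ge\max\big\{(\kappa_\varepsilon/\Gamma)^{1/(2s+1)},\ ((1+\Delta)/\Gamma)^{1/2}\big\}.$$
*For one private vector, in addition,*
$$T_1^*\ge\min\Big\{\Big(\frac{\Delta^2}{160\Gamma^2}\Big)^{1/3},\ \Big(\frac{\kappa_\varepsilon}{40\Gamma}\Big)^{1/2}\Big\}.$$
*Instances with two clients suffice.*

**Theorem 2** (Upper bounds). *Under Assumptions 1–3, the following bounds are achieved by linear rules:*

1. $T_0^*\le\kappa_\varepsilon$, *and* $T_s^*\le\kappa_\varepsilon^{1/2}$ *for* $s\ge1$;
2. $T_1^*\le1+8\max\{\kappa_\varepsilon^{1/3},2\Delta^{2/3}\}$;
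3. $T_s^*\lesssim\kappa_\varepsilon^{1/(2s+1)}+\Delta^{2/3}$ *for* $s=2,3$;
4. $T_s^*\lesssim\kappa_\varepsilon^{1/(2s+1)}+\Delta^{1/2}$ *for* $s\ge4$.

**Corollary 1.** *Under Assumptions 1–3,*
$$T_0^*\asymp\kappa_\varepsilon,\qquad T_1^*\asymp\kappa_\varepsilon^{1/3}+\min\{\Delta^{2/3},\kappa_\varepsilon^{1/2}\},\qquad T_s^*\asymp\kappa_\varepsilon^{1/(2s+1)}+\Delta^{1/2}\quad(s\ge4).$$

**Remark 1.** The $\Delta^{2/3}$ bound comes from two clients whose Hessians have equal spectra and slightly rotated eigenvectors. Informally, a private vector delays the response in a stiff direction, and the rotation passes this delay to a flat direction. With four vectors we cancel the delay to first order.

**Remark 2.** The lower bounds concern architecture (2). For $\Delta\le1/2$, DANE [8] converges at a rate independent of $\kappa$ by alternating two kinds of exchange, which Assumption 2 excludes. We make no claim about the stochastic non-convex rate in [1].

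**Theorem 3** (FedDeper). *Let $\lambda\in[\frac12,1]$, $\eta>0$, $0\le\rho\tau\le\frac12$ and $\eta\beta+\rho\le1$. If FedDeper has time constant $T$ and drift $\varepsilon$ under Assumption 1, then $T\ge\kappa_\varepsilon/(120\Gamma)$.*

**Remark 3.** Theorem 1 of [1] requires $\rho\le\eta\beta$ and $\eta\tau\beta\le1/144$, so its whole parameter range is covered.

## V. Performance Evaluation

The comparison is analytical. Table I lists time constants for large $\kappa$, with $\varepsilon$ small enough that $\kappa_\varepsilon=\kappa$. The last two rows are tight orders.

**Table I. Time constants under Assumptions 1–3**

| Method | $\Delta=1$ | $\Delta=\kappa^{1/2}$ | $\Delta=\kappa^{3/5}$ | $\Delta=\kappa^{3/4}$ |
|---|---|---|---|---|
| FedDeper (lower bound, Theorem 3) | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| FedSplit (upper bound [7]) | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
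| Optimal, $s=1$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ | $\kappa^{2/5}$ | $\kappa^{1/2}$ |
| Optimal, $s=4$ | $\kappa^{1/9}$ | $\kappa^{1/4}$ | $\kappa^{3/10}$ | $\kappa^{3/8}$ |

With one private vector, dissimilarity costs only a constant factor up to $\Delta=\kappa^{1/2}$. From $\Delta=\kappa^{3/4}$ onward, similarity gains only a constant factor and FedSplit is optimal in order.

## VI. Conclusion

We determined the optimal rate of smooth, time-invariant, coordinate-free model averaging on quadratics for $s=0$, $s=1$ and every fixed $s\ge4$. For similar clients, FedDeper's memory budget permits a cube-root dependence on $\kappa_\varepsilon$ and nothing better. The full dependence on $\Delta$ for $s=2,3$ remains open, as do matching upper bounds beyond quadratics.

## Appendix A. Proof of Lemmas

Lemmas 1 and 2 support the lower bounds. Lemmas 3–8 support the upper bounds.

**Lemma 1** (Linearization). *If a rule has time constant $T$ and drift $\varepsilon$, so does its linearization in $(b,v,x)$ at the origin. The linearization satisfies Assumption 3.*

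*Proof.* Assumption 3 with $U=-I$ gives $\Phi(H,0;0,0)=0$. Hence $\hat Z=0$ when all $b_i=0$. Differentiating the first inequality of (5) at $Z^0=0$ gives $\|J^k\|\le Cr^k$, where $J$ is the Jacobian of one round.

In particular, $I-J$ is invertible. The implicit function theorem gives a differentiable branch of fixed points for small $b=(b_i)$. By global convergence, this branch is $\hat Z(b)$. Its derivative in direction $b$ is the fixed point of the linearized rule. Apply the drift inequality to $tb$, divide by $t^2$, and let $t\to0$. Assumption 3 is preserved by differentiation. ∎

**Lemma 2** (Response Ratio). *Suppose a rule has time constant $T$ and drift $\varepsilon$, and let $\mu<L\le\mu\kappa_\varepsilon$. There are polynomials $P,Q$ of degree at most $2s+1$, with nonnegative coefficients, $P(1)=Q(1)=1$, and no zeros in $\operatorname{Re}u>0$, such that $R=P/Q$ satisfies:*

*(i) $0<R(1/T)\le\Gamma\mu/L$;*

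*(ii) $R(u)\ne-\tan^2\phi$ whenever $\operatorname{Re}u>0$, $0\le\phi<\pi/2$ and $(L-\mu)\sin2\phi\le\delta$.*

*Proof.* By Lemma 1 we may take the rule to be linear. For $\ell\in[\mu,L]$, let $H^{(\ell)}=\operatorname{diag}(\mu,\ell,\dots,\ell)$. Every $d\times d$ block of the rule at $H^{(\ell)}$ commutes with $O(1)\times O(d-1)$. The rule therefore splits into scalar channels: channel $1$ on the first coordinate, with curvature $h_1=\mu$, and channel $2$ on the others, with curvature $h_2=\ell$. For $\ell=\mu$ the blocks commute with $O(d)$, so the channels coincide.

For $b=0$, write channel $c$ as $v^+=A_cv+B_cx$ and $y=C_cv+D_cx$. Set

$$M_c=\begin{pmatrix}A_c&B_c\\C_c&D_c\end{pmatrix},\qquad Y_c(z)=\frac{\det(zI-M_c)}{\det(zI-A_c)}=z-D_c-C_c(zI-A_c)^{-1}B_c .$$

Take two identical clients. States with $v_1=v_2$ evolve by $M_c$. States with $v_1=-v_2$ and $x=0$ evolve by $A_c$. So both matrices have spectral radius at most $r$.

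At $\ell=L$, the function $Y_1/Y_2$ is thus a ratio of real monic polynomials of degree $2s+1$ with all roots in $|z|\le r$. Divide both by $(z+r)^{2s+1}$ and substitute $u=(z-r)/(z+r)$. This gives real polynomials $P,Q$ with value $1$ at $u=1$ and no zeros in $\operatorname{Re}u>0$. Factoring over $\mathbb R$ shows that their coefficients are nonnegative. The point $z=1$ corresponds to $u=1/T$.

(i) When the private state is stationary, $y-x$ equals $-Y_c(1)x$ plus a multiple of $b$. For identical clients, (5) forces $\hat x=b/h_c$. Hence

$$y-x=-q_c(\ell)\,(h_cx-b),\qquad q_c(\ell)=Y_c(1)/h_c>0 .$$

Take two clients with Hessians $H^{(\ell)}$ and $H^{(\ell')}$, where $|\ell-\ell'|\le\delta$. Write $q=q_c(\ell)$ and $q'=q_c(\ell')$. Give them linear terms $q'$ and $-q$, respectively, in one coordinate of channel $c$. Then $\hat x=0$, and (5) yields $|q-q'|\le2\varepsilon\max\{q,q'\}$.

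If $\varepsilon=0$, it follows that $q_c$ is constant. Otherwise, each such step changes $q_c$ by a factor of at most $(1-2\varepsilon)^{-1}\le16^\varepsilon$. At most $1+1/\varepsilon$ steps lead from $\mu$ to $L$, for a total factor of at most $32$. Since $q_1(\mu)=q_2(\mu)$,

$$R(1/T)=\frac{\mu\,q_1(L)}{L\,q_2(L)}\le\frac{\Gamma\mu}L .$$

(ii) Let $e_\pm=(\cos\phi,\pm\sin\phi,0,\dots,0)^\top$ and $H_\pm=LI-(L-\mu)e_\pm e_\pm^\top$. Then $\|H_+-H_-\|=(L-\mu)\sin2\phi$, so this pair satisfies (1).

Let $b=0$ and $|z|>r$. Given $x$, each client has a unique complex state with $v^+=zv$. By Assumption 3, its upload from that state is $zx-Y_\pm x$, where $Y_\pm=Y_2I+(Y_1-Y_2)e_\pm e_\pm^\top$. For $x=(1,0,\dots,0)^\top$,

$$\tfrac12(Y_++Y_-)x=(Y_1\cos^2\phi+Y_2\sin^2\phi)\,x .$$

If $Y_1/Y_2=-\tan^2\phi$, then $z$ is an eigenvalue of the round map, contradicting (5). The remaining point $z=\infty$ corresponds to $u=1$, where $R=1$. ∎

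**Lemma 3** (Realization). *For $h\in[\mu,\beta]$, let $Y(z;h)$ be a ratio of real monic polynomials in $z$ of degrees $s+1$ and $s$. Suppose $Y(1;h)=\gamma h$ for a constant $\gamma>0$, and let $0<r<1$. Suppose that, for $|z|\ge r$, the denominator is nonzero and $\sum_iY(z;H_i)$ is invertible on every instance. Then some linear rule with $s$ private vectors has drift $0$ and time constant $(1+r)/(1-r)$.*

*Proof.* The rational function $z-Y$ is proper. Its companion realization is $D+C(zI-A)^{-1}B$, where $A(h)$ is $s\times s$ and has the denominator as its characteristic polynomial. Apply each entry to $H$ as a matrix function, and define

$$v^+=Av+B(x-H^{-1}b),\qquad y=H^{-1}b+Cv+D(x-H^{-1}b).$$

This rule satisfies Assumptions 2 and 3. An eigenvector of the round map with eigenvalue $|z|\ge r$ would satisfy $v_i=(zI-A_i)^{-1}B_ix$ and $\sum_iY(z;H_i)x=0$, so it would vanish. The spectral radius is therefore below $r$. The fixed point satisfies $0=\sum_iY(1;H_i)(\hat x-H_i^{-1}b_i)=\gamma n\nabla f(\hat x)$. ∎

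**Lemma 4** (Envelope Reduction). *For $\varepsilon>0$, transformation (4) maps class (1) into a class with condition number at most $\kappa_\varepsilon$ and relative dissimilarity at most $\Delta$. A rule with drift $0$ on the new class has drift $\varepsilon$ on the original class.*

*Proof.* Put $c=\delta/\varepsilon$. The new curvature bounds are $\mu/(1+\mu/c)$ and $\beta/(1+\beta/c)$. Their ratio is at most $\min\{\kappa,1+c/\mu\}=\kappa_\varepsilon$. Moreover,

$$\tilde H_i-\tilde H_j=(I+H_i/c)^{-1}(H_i-H_j)(I+H_j/c)^{-1}$$

has norm at most $\delta/(1+\mu/c)^2$, which proves the dissimilarity bound.

At the new global minimizer $\hat x$, the vectors $g_i=(I+H_i/c)^{-1}\nabla f_i(\hat x)$ sum to zero. Hence $\nabla f(\hat x)=\frac1{nc}\sum_i(H_i-\bar H)g_i$. Its norm is at most $\frac\varepsilon n\sum_i\|\nabla f_i(\hat x)\|$, which implies the drift bound in (5). ∎

From now on, put $w=1-1/z$ and $r=1/(1+a)$ with $0<a\le1$. If $|z|\ge r$, then $|1-w|\le1+a$, and so

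$$|w|\le3,\qquad\operatorname{Re}w\ge-a,\qquad2\operatorname{Re}w\ge|w|^2-3a.\tag{6}$$

**Lemma 5** (One Private Vector). *Algorithm 1 has drift $0$ and time constant $8K+1$.*

*Proof.* At a fixed point, $\Lambda(y_i-x)=-\nabla f_i(x)$. Averaging gives $\nabla f(x)=0$.

Take $a=1/(4K)$, so that $(1+r)/(1-r)=8K+1$. Suppose the round map has an eigenvector $(x,v_1,\dots,v_n)$ with eigenvalue $|z|\ge r$ and uploads $y_i$. Put

$$p=\frac1n\sum_iy_i=zx,\qquad e_i=y_i-p,\qquad S=\frac1n\sum_i\|e_i\|^2 .$$

Eliminating $v_i=(H_iy_i-\nu x)/z$ gives

$$H_i(p+we_i)=-\Lambda e_i-(\mu Kw+\nu w^2)p.\tag{7}$$

Multiply by $e_i^*$, average, and take real parts. Since $\sum_ie_i=0$,

$$\Lambda S\le\delta\sqrt S\,\|p\|+a\beta S .$$

We have $a\beta\le\Lambda/2$ and $K^3\ge8\Delta^2$. Therefore $\Lambda S\le4\delta^2\|p\|^2/\Lambda\le\mu K\|p\|^2/2$. If $p=0$, the whole eigenvector vanishes. So normalize $\|p\|=1$ and put $\sigma=\Lambda S\in[0,\mu K/2]$.

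Now multiply (7) by $(p+we_i)^*$ and average. The left side becomes a real number $h\ge\mu$, and

$$h+\mu Kw+\nu w^2+\sigma\bar w=0 .$$

If $w$ is not real, the imaginary part gives $\mu K+2\nu\operatorname{Re}w-\sigma=0$. By (6), this expression is at least $\mu/2$. If $w$ is real, the left side of the last display is at least $\mu-\frac32\mu Ka>0$. Both cases are impossible. ∎

**Lemma 6** (Damped Quadratic). *If (6) holds, $c\ge6a$ and $\gamma\ge2ac$, then $\gamma+cw+w^2$ is nonzero and has modulus at least $(c|w|+|w|^3)/6$.*

*Proof.* If $|\operatorname{Im}w|\ge|w|/2$, the imaginary part has modulus

$$|\operatorname{Im}w|\,(c+2\operatorname{Re}w)\ge\tfrac12|w|\,(c/2+|w|^2).$$

Otherwise, $\operatorname{Re}(w^2)\ge|w|^2/2\ge|w|^3/6$ and $\gamma+c\operatorname{Re}w\ge c|\operatorname{Re}w|\ge c|w|/2$. At $w=0$ the value is $\gamma>0$. ∎

**Definition 2** (Filter for $s\ge2$). Let $K\ge\kappa^{1/(2s+1)}$, and rescale the losses so that $\mu=K^{-2}$. Then $\delta=\Delta/K^2$, and all curvatures are at most $K^{2s-1}$. Put $(p,e)=(1,1)$ if $s\le3$, and $(p,e)=(4,3)$ if $s\ge4$. For $0\le h\le K^{2s-1}$, define

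$$\psi=\Big(\frac{1+h}{1+h/K^e}\Big)^{1/e},\qquad t=\psi-1,\qquad\xi=(1+h/K^e)^{1/(2s-1-e)} .$$

Put $\theta=0$ if $s\le3$, and $\theta=4t/\xi$ if $s\ge4$. Define

$$E(w;h)=(1+tw)^{-p}\Big(\frac{1+Kw/\xi}{1+Kw}\Big)^{s-1}\big(1+(\xi-1)w\big)^{p-s}.$$

The following facts are immediate.

- The functions $\psi\in[1,K]$ and $\xi\in[1,2K]$ are nondecreasing, and $\psi^e\xi^{2s-1-e}=1+h$.
- We have $\xi\le2$ for $h\le K^e$, and $\psi\ge K/2$ for $h\ge K^e$.
- We have $t\le h$ and $\xi-1\le h/K^e$.

They imply $1+\theta\asymp(\psi/\xi)^{p-e}$ and $1/E(1;h)\asymp(1+h)(1+\theta)$. So we can fix $C_0$, depending only on $s$, such that

$$q(h):=\frac{C_0/E(1;h)-h(1+\theta)}{1+1/K}\asymp(1+h)(1+\theta)\asymp1+h+h\theta .$$

Finally, set

$$m=w/K+w^2,\qquad N=h(1+\theta w)+q(h)\,m,\qquad F(w;h)=N\,E(w;h).$$

Then $F(0;h)=h$ and $F(1;h)=C_0$. We take $a=\alpha/K$, where $\alpha>0$ is sufficiently small depending only on $s$.

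**Lemma 7** (Filter Estimates). *Fix $w$ satisfying (6). Write $\varrho=|w|$, $F(h)=F(w;h)$ and $V(h)=(1+\theta\varrho)|E(w;h)|$. Let $F[g,h]$ denote the divided difference, with $F[h,h]=F'(h)$. On $[0,K^{2s-1}]$:*

*(i) $|F[g,h]|\lesssim V(g)$ and $|\partial_hF[g,h]|\lesssim V(g)/(1+h)$.*

*(ii) For $h\ge K^{-2}$, we have $\varrho^3\lesssim|F(h)|/V(h)$ and $h\lesssim|F(h)|/V(h)+\varrho^2$.*

*(iii) There is a real function $\varphi$ with $|\varphi(h)|\lesssim h+h^2$ such that*
$$|F(h)-h-q(0)m-\varphi(h)w^2|\lesssim(h+h^2)(\varrho/K+\varrho^3)+\mathbf 1_{s\le3}\,h^2\varrho .$$

*Proof.* For $0\le\sigma\le4K$ and $\alpha\le1/8$, (6) gives $\operatorname{Re}(1+\sigma w)\ge1/2$. Hence $|1+\sigma w|\asymp1+\sigma\varrho$.

(i) Both $\psi$ and $\xi$ are products of powers of $1+h$ and $1+h/K^e$. So each $\sigma\in\{t,\theta,K/\xi,\xi-1\}$ satisfies $|\sigma^{(j)}|\lesssim(1+\sigma)(1+h)^{-j}$ for $j\le2$. It follows that $|\partial_h^j(1+\sigma w)|\lesssim|1+\sigma w|(1+h)^{-j}$. The product rule gives

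$$|q^{(j)}|\lesssim(1+\theta)(1+h)^{1-j},\qquad|F^{(j)}|\lesssim V(h)(1+h)^{1-j}\qquad(j=0,1,2).\tag{8}$$

For $h\le K^e$, we have $V\asymp(1+\psi\varrho)^{-e}$ and $1+h\asymp\psi^e$. For $h\ge K^e$,

$$V\asymp(1+K\varrho)^{1-s-p}\,\frac{(1+K\varrho/\xi)^{s-1+p-e}}{(1+\xi\varrho)^{s-p}},\qquad1+h\asymp K^e\xi^{2s-1-e}.$$

In each range, the expression for $V$ is nonincreasing, and its product with the expression for $1+h$ is nondecreasing. Thus, for $h\le h'$,

$$V(h')\lesssim V(h),\qquad(1+h)V(h)\lesssim(1+h')V(h').\tag{9}$$

If $1+g$ and $1+h$ are within a factor of $2$, then $V\asymp V(g)$ between $g$ and $h$, and (8) proves (i). Otherwise, let $l=\max\{g,h\}$, so that $|g-h|\gtrsim1+l$. By (8) and (9), $|F[g,h]|\lesssim V(l)\lesssim V(g)$, and

$$|\partial_hF[g,h]|=\frac{|F'(h)-F[g,h]|}{|h-g|}\lesssim\frac{V(h)+V(g)}{1+l}\lesssim\frac{V(g)}{1+h}.$$

(ii) Apply Lemma 6 to $N/q$, with $\gamma=h/q$ and $c=1/K+h\theta/q$. Its hypotheses hold for small $\alpha$, because $\theta\le4K$ and $q/K^2\lesssim h$. We obtain

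$$|N|\gtrsim(q/K+h\theta)\varrho+q\varrho^3.\tag{10}$$

Since $|F|/V=|N|/(1+\theta\varrho)$ and $q\gtrsim1+\theta\varrho$, the first claim follows.

For the second claim, the definition of $N$ and (10) give

$$h\lesssim|N|+q\varrho^2\lesssim|N|+\varrho^2+h\varrho^2 .$$

Also $h\varrho^2=h^{1/3}(h\varrho^3)^{2/3}\lesssim h^{1/3}|N|^{2/3}$, so Young's inequality gives $h\lesssim|N|+\varrho^2$. Add the bound $h\theta\varrho\lesssim|N|$ and divide by $1+\theta\varrho$.

(iii) Every factor of $E$ is bounded. The factors involving $\xi$ differ from $1$ by $O(hK^{1-e}\varrho)$. By (8), $|q-q(0)|\lesssim h+h^2$. Also $|m|\varrho\lesssim\varrho/K+\varrho^3$.

If $s\le3$, then $|E-1|\lesssim h\varrho$ and $F=(h+qm)E$. The claim follows with $\varphi=q-q(0)$.

If $s\ge4$, then $|N(1+tw)^{-4}|\lesssim1+h$ and $|\theta-4t|\le4h/K^2$. Hence

$$F=\frac{h(1+4tw)+qm}{(1+tw)^4}+O\big((h+h^2)\varrho/K^2\big).$$

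Uniformly for $\operatorname{Re}\zeta\ge-1/2$,

$$\frac{1+4\zeta}{(1+\zeta)^4}=1-6\zeta^2+O(|\zeta|^3),\qquad\frac1{(1+\zeta)^4}=1+O(|\zeta|).$$

Take $\zeta=tw$. Since $(1+t)^3\le1+h$, we have $t+t^2+t^3\le h$, and therefore $qt\lesssim h+h^2$. The remainders $ht^3\varrho^3$ and $qt|m|\varrho$ thus obey the stated bound. The claim follows with $\varphi=q-q(0)-6ht^2$. ∎

**Lemma 8** (Invertible Average). *There is $c_s>0$ with the following property. In the units of Definition 2, suppose $\delta^2\le c_s$ if $s\ge4$, or $K\delta^2\le c_s$ if $s\le3$. Then $\sum_iF(w;H_i)$ is invertible whenever (6) holds.*

*Proof.* Suppose $x$ is a unit null vector, and put $M^2=\frac1n\sum_i\|H_ix\|^2$.

*Step 1: $M$ and $\varrho$ are small.* Let $\Pi_g$ and $\Pi'_h$ be the spectral projections of $\bar H$ and $H_i$. Then

$$\Pi_g\big(F(H_i)-F(\bar H)\big)\Pi'_h=F[g,h]\,\Pi_g(H_i-\bar H)\Pi'_h .$$

Put $k(g,h)=F[g,h]/V(g)$ and write $k(g,h)=k(g,0)+\int_0^h\partial_2k(g,u)\,du$. Summing over $g$ and $h$ gives

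$$V(\bar H)^{-1}\big(F(H_i)-F(\bar H)\big)x=k(\bar H,0)(H_i-\bar H)x+\int_0^{K^{2s-1}}\partial_2k(\bar H,u)(H_i-\bar H)\mathbf 1_{H_i>u}\,x\,du .$$

We have $\|\mathbf 1_{H_i>u}\,x\|\le(1+\|H_ix\|)/(1+u)$. By Lemma 7(i), the right side therefore has norm $\lesssim\delta(1+\|H_ix\|)$. Averaging over $i$ and using $\sum_iF(H_i)x=0$ yields

$$\|V(\bar H)^{-1}F(\bar H)x\|\lesssim\delta(1+M).$$

Lemma 7(ii), applied in an eigenbasis of $\bar H$, now gives

$$\varrho^3\lesssim\delta(1+M),\qquad M\le\|\bar Hx\|+\delta\lesssim\delta(1+M)+\varrho^2 .$$

For small $c_s$, the term $\delta M$ can be absorbed. Since $\varrho\le3$, we conclude that

$$M\lesssim\delta+\varrho^2,\qquad\varrho\lesssim\delta^{1/3}.\tag{11}$$

*Step 2: a scalar contradiction.* Write $\langle G\rangle=\frac1n\sum_ix^*G(H_i)x$. This is integration against a probability measure on $[K^{-2},K^{2s-1}]$, with $\langle h^2\rangle=M^2$ and $\langle F\rangle=0$.

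Put $q_1=q(0)+\langle\varphi\rangle$. By (11), $q_1\in[q(0)/2,2q(0)]$ for small $c_s$. Lemma 7(iii) gives

$$\big|\langle h\rangle+q(0)w/K+q_1w^2\big|\lesssim M(\varrho/K+\varrho^3)+\mathbf 1_{s\le3}M^2\varrho.\tag{12}$$

Since $\langle h\rangle\ge K^{-2}$ and $q(0)\asymp1$, Lemma 6 applies after division by $q_1$, provided $\alpha$ is small. So the left side of (12) is nonzero and $\gtrsim\varrho/K+\varrho^3$.

By (11), $M\lesssim\delta^{2/3}$ and $M^2\varrho\lesssim(K\delta^2)\varrho/K+\delta^{2/3}\varrho^3$. So the right side of (12) is an arbitrarily small multiple of $\varrho/K+\varrho^3$ once $c_s$ is small. This is a contradiction. ∎

## Appendix B. Proof of Theorems

**Proof of Theorem 1.** Consider a rule with time constant $T$ and drift $\varepsilon$.

*First bound.* Apply Lemma 2 with $L=\mu\kappa_\varepsilon$. The coefficients of $P$ and $Q$ are nonnegative and sum to $1$. Hence $P(1/T)\ge T^{-(2s+1)}$ and $Q(1/T)\le1$. By part (i), $T^{-(2s+1)}\le\Gamma/\kappa_\varepsilon$.

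*Second bound.* Take $L=\mu+\delta\le\mu\kappa_\varepsilon$. Every angle is then allowed in part (ii), so $R$ omits $(-\infty,0]$ on the right half-plane. Its principal square root has positive real part and equals $1$ at $u=1$. Harnack's inequality for the half-plane gives $\sqrt{R(1/T)}\ge1/T$. By part (i), $T^{-2}\le\Gamma/(1+\Delta)$.

*Third bound.* Let $s=1$ and $L=\mu\kappa_\varepsilon$. Put

$$R_0=R(1/T),\qquad Q_0=Q(1/T)\in(0,1],\qquad\sigma=40R_0^2T^3 .$$

Suppose $T$ is smaller than both quantities in the stated minimum. Since $R_0\le\Gamma/\kappa_\varepsilon$,

$$R_0T^2\le\frac1{40},\qquad\sigma\le\Big(\frac\delta{2L}\Big)^2 .$$

The first inequality also gives $\sigma\le R_0T$. Because $\sin2\phi\le2\tan\phi$, the second allows $\tan^2\phi=\sigma Q_0$ in Lemma 2(ii). Thus

$$P(1/T+\omega)+\sigma Q_0\,Q(1/T+\omega)=c_0+c_1\omega+c_2\omega^2+c_3\omega^3$$

has no zero with $\operatorname{Re}\omega>0$.

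The three lowest coefficients of $P$ sum to at most $T^2P(1/T)\le1/40$. Hence $c_3\ge39/40$. Also $c_0\ge\sigma Q_0^2$.

For $j=1,2$, the $j$-th Taylor coefficients of $P$ and $Q$ at $1/T$ are at most $3T^jP(1/T)$ and $3$, respectively. Therefore

$$c_j\le3T^jR_0Q_0+3\sigma Q_0\le6T^jR_0Q_0 .$$

Combining these estimates,

$$c_0c_3\ge39R_0^2T^3Q_0^2>36R_0^2T^3Q_0^2\ge c_1c_2 .$$

On the other hand, a real cubic with no zero in the open right half-plane factors as $c_3(\omega+A)(\omega^2+B\omega+C)$ with $A,B,C\ge0$. This gives the Routh–Hurwitz inequality

$$c_1c_2=c_3^2(AB+C)(A+B)\ge c_3^2AC=c_0c_3,$$

a contradiction. ∎

**Proof of Theorem 2.** By Lemma 4, it suffices to treat $\varepsilon=0$.

*Part 1.* Gradient descent with step $2/(\mu+\beta)$ has time constant $\kappa$. For $s\ge1$, set unused vectors to zero and use the response of FedSplit [7]:

$$Y(z;h)=z\,\frac{z-\vartheta}{z+\vartheta},\qquad\vartheta=\frac{\sqrt{\mu\beta}-h}{\sqrt{\mu\beta}+h}.$$

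Here $Y(1;h)=h/\sqrt{\mu\beta}$ and $|\vartheta|\le r_0:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $|z|>r_0$, the real part of $Y/z$ is positive. Hence $\sum_iY(z;H_i)$ is invertible, and Lemma 3 applies to every $r\in(r_0,1)$.

*Part 2.* This is Lemma 5.

*Parts 3 and 4.* Take $K$ to be a sufficiently large multiple, depending only on $s$, of the claimed bound. In the units of Definition 2, $\delta^2=\Delta^2/K^4$ and $K\delta^2=\Delta^2/K^3$, so Lemma 8 applies. Define

$$Y(z;h)=\frac z{C_0}\Big(\frac{1+Kw}{1+K}\Big)^{s-1}F(w;h),\qquad w=1-1/z .$$

As a function of $w$, $Y/z$ has numerator degree at most $s+1$ and denominator degree at most $s$. Both polynomials are positive at $w=1$, where $Y/z=1$. So $Y$ is a ratio of monic polynomials in $z$ of degrees $s+1$ and $s$.

The roots of its denominator are $\sigma/(1+\sigma)$ for $\sigma\in\{t,\xi-1\}$. They lie in $|z|<r$, because $\sigma\le2K<1/a$. Moreover, $Y(1;h)$ is a fixed positive multiple of $h$, and $1+Kw\ne0$ under (6). Lemmas 8 and 3 now give drift $0$ and time constant $1+2/a\lesssim K$. ∎

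Corollary 1 follows by combining Theorems 1 and 2.

**Proof of Theorem 3.** Consider a channel of curvature $h$ with $b=0$. Put

$$U=(1-\eta h)^\tau,\qquad W=(1-\eta h-\rho)^\tau,\qquad S=\sum_{j<\tau}(1-\eta h-\rho)^j .$$

Each step of (3) maps $y+v$ to $(1-\eta h-\rho)(y+v)+2\rho x$. One round therefore gives

$$y=Dx-(U-W)v,\qquad v^+=(1-\lambda)Uv+\lambda y,\qquad D=W+2\rho S .$$

We have $0\le W\le U\le1$, $W+\rho S\le1$ and $\rho S\le\rho\tau\le1/2$. Hence $0\le D\le3/2$. In the notation of Lemma 2,

$$A_c=(1-\lambda)U-\lambda(U-W)\in[-1,\tfrac12],\qquad\det M_c=(1-\lambda)UD\in[0,\tfrac34].$$

So one eigenvalue of $M_c$ has modulus at most $\sqrt3/2$, and the other has modulus at most $r$. Since $1-r\ge1/T$,

$$\frac1{15T}\le\frac{(1-r)(1-\sqrt3/2)}2\le Y_c(1)\le8 .$$

Thus $R(1/T)=Y_1(1)/Y_2(1)\ge1/(120T)$. Lemma 2(i) with $L=\mu\kappa_\varepsilon$ gives $T\ge\kappa_\varepsilon/(120\Gamma)$. ∎
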